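# The Smallest Eigenvalue of Gaussian Kernel Matrices for Random Data on Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the exponential rate, including its constant, of the smallest eigenvalue of a Gaussian kernel matrix on $n$ independent points of intrinsic dimension $d\ge2$. Classical lower bounds depend on the closest pair of points and give the wrong order for random data. We treat every diffusion time $t=o(n^{-1/d})$ on an analytic submanifold, and every $t\gg n^{-1/d}$ for full-dimensional data. The same analysis gives the exact exponent of the noise-free Gaussian process learning curve. Over a polynomial range of bandwidths, it shows that the independent-feature model predicts the correct exponent if and only if the data are uniform. In this range random designs are asymptotically optimally conditioned, and exponentially better conditioned than lattices. The proofs rest on interpolation and sampling theorems for Poisson points that hold up to Landau's critical density.

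## 1 Introduction

Kernel interpolation, ridgeless regression and noise-free Gaussian process regression all require inverting a kernel matrix. Its smallest eigenvalue controls the precision these computations need, the worst-case time for gradient descent to fit the labels, and the ridge below which regularization has no effect. We study this eigenvalue for the Gaussian kernel,
$$k_t(x,y)=e^{-|x-y|^2/(4t)},\qquad K_t=\big(k_t(X_i,X_j)\big)_{i,j=1}^n,$$
when $X_1,\dots,X_n$ are drawn independently from a density $p$ on a $d$-dimensional submanifold of $\mathbb R^D$.

The classical lower bounds come from scattered data approximation [15, 18, 20], with refinements in [9, 21] and exact results for grids in [4]. Up to polynomial factors they read $\lambda_{\min}(K_t)\ge e^{-Ct/s^2}$, where $s$ is the smallest distance between two points. Random data have $s\asymp n^{-2/d}$, so the exponent is $tn^{4/d}$. Other approaches address different parts of the question. Approximation arguments bound eigenvalues from above [5], perturbation bounds control the top of the spectrum [6], and flat-limit expansions keep the points fixed [2]. Lower bounds for the integral operator appear in [10].

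Learning theory often avoids the difficulty by treating the kernel eigenfunctions as independent random features. In that model $\lambda_{\min}(K_t)$ follows the $n$-th eigenvalue of the integral operator. Cheng, Lucchi, Kratsios and Belius [8] bound condition numbers in this way and question the independence assumption. Medvedev, Vardi and Srebro [14] use such an ansatz to study the Gaussian kernel with varying bandwidth. To our knowledge, the literature does not determine even the order of $\log\lambda_{\min}(K_t)$ for the actual kernel in dimension $d\ge2$.

We find its leading term. If $t=o(n^{-1/d})$, then
$$-\log\lambda_{\min}(K_t)=(1+o_P(1))\,4\pi^2t\Big(\frac{n\,p_{\max}}{\omega_d}\Big)^{2/d}+\log_+(tn^{4/d})+o_P(\log n),$$
where $\omega_d$ is the volume of the unit ball of $\mathbb R^d$. The ambient dimension does not appear, and the closest pair contributes only the logarithmic term. If $D=d$ and $t\gg n^{-1/d}$, the leading term is instead $(d!\,n)^{1/d}\log(tn^{1/d})$.

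The constant in the first formula comes from Landau's critical density [12]. For $d\ge2$, Landau's necessary conditions for band-limited interpolation and sampling are far from sufficient, and Poisson points are never stably sampling [3]. We show that the conditions are nevertheless sufficient for Poisson points, up to subexponential losses. For related one-dimensional results, see [19].

Several ingredients are borrowed. Band-limited test functions are standard in the work following [15], and the trace computations follow [12, 16]. The use of leave-one-out distances, with a separate treatment of sparse subsets, is in the spirit of [17].

Section 2 introduces notation and the two Poisson theorems. Section 3 states the main results, and Section 4 proves the lower and upper bounds. The appendices contain the remaining proofs.

## 2 Notations and Theoretical Backgrounds

Fix $D\ge d\ge2$ and an embedded real-analytic $d$-dimensional submanifold $\mathcal M\subset\mathbb R^D$ without boundary. The case $\mathcal M=\mathbb R^d$ is allowed. Let $\mu$ be a probability measure with compact support in $\mathcal M$ and bounded density $p$ with respect to volume. In particular, $\mu(B(z,s))\le Cs^d$ for all balls.

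The sample $X=\{X_1,\dots,X_n\}$ is i.i.d. from $\mu$, and $t=t_n>0$ is deterministic. "With high probability" (w.h.p.) means with probability tending to one. Constants $c,C$ may depend on fixed parameters, but not on $n$, $t$ or the box size $R$. The *spectrum* of a function is the support of its Fourier transform.

### 2.1 Gaussian Kernel and Diffusion Space

The kernel $k_t$ is a multiple of the Euclidean heat kernel:
$$k_t(x,y)=(t/\pi)^{D/2}\int e^{-t|\xi|^2}e^{i\xi\cdot(x-y)}\,d\xi.\tag{2.1}$$
Its reproducing kernel Hilbert space $\mathcal H_t$ has squared norm $(2\pi)^{-D}(4\pi t)^{-D/2}\int|\hat f|^2e^{t|\xi|^2}d\xi$. If $f$ has spectrum in the ball of radius $\Omega$, then
$$\|f\|_{\mathcal H_t}^2\le(4\pi t)^{-D/2}e^{t\Omega^2}\|f\|_{L^2}^2.\tag{2.2}$$
By the Cauchy–Schwarz inequality, every $f\in\mathcal H_t$ extends to an entire function with
$$|f(x+iy)|\le\|f\|_{\mathcal H_t}\,e^{|y|^2/(2t)}.\tag{2.3}$$
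If $1/t=1/t'+1/t''$, then $k_t=k_{t'}k_{t''}$, and the product theorem for kernels [1] gives
$$\|fg\|_{\mathcal H_t}\le\|f\|_{\mathcal H_{t'}}\|g\|_{\mathcal H_{t''}}.\tag{2.4}$$
The same factorization and the Schur product theorem show that $\lambda_{\min}(K_t)\le1$ is nonincreasing in $t$.

For a finite set $Z$, let $K_t(Z)$ be its kernel matrix. The posterior variance at $x$ after noise-free observations on $Z$ is
$$\sigma_Z^2(x)=\operatorname{dist}\big(k_t(\cdot,x),\operatorname{span}_{z\in Z}k_t(\cdot,z)\big)^2=\sup\{f(x)^2:\|f\|_{\mathcal H_t}\le1,\ f|_Z=0\}.$$
For every subspace $V\subset\mathcal H_t$ with $\dim V<|Z|$,
$$\lambda_{\min}(K_t(Z))\le\sum_{z\in Z}\operatorname{dist}(k_t(\cdot,z),V)^2.\tag{2.5}$$
To see this, test with a unit vector $c$ for which $\sum_zc_zk_t(\cdot,z)$ is orthogonal to $V$.

### 2.2 Paley–Wiener Space and Poisson Process

Let $PW_\Omega\subset L^2(\mathbb R^d)$ consist of the functions with spectrum in the closed ball of radius $\Omega$. Its reproducing kernel is
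$$\kappa_x(z)=(2\pi)^{-d}\int_{|\xi|\le\Omega}e^{i\xi\cdot(z-x)}d\xi,\qquad \|\kappa_x\|^2=\rho_*\Omega^d,\qquad \rho_*=\frac{\omega_d}{(2\pi)^d}.$$
The number $\rho_*\Omega^d$ is Landau's critical density. We use two classical inequalities.

- **Bernstein.** If $g\in PW_1$, then every iterated derivative of $g$ along a unit vector is bounded by $\|g\|_\infty$.
- **Remez [7].** If $P$ is a polynomial of degree $m$ and $E$ occupies at least half the volume of a ball $B\subset\mathbb R^d$, then $\sup_B|P|\le(8d)^m\sup_E|P|$.

Let $\Pi$ be a Poisson process of constant intensity $\rho$ on $\mathbb R^d$, and let $Q_R=[-R,R]^d$. The process is ergodic under translations and satisfies the Mecke formula $\mathbb E\sum_{y\in\Pi}h(y,\Pi\setminus\{y\})=\rho\int\mathbb Eh(y,\Pi)\,dy$ for $h\ge0$ [13]. If adding one point changes a function $F$ of $\Pi\cap Q_R$ by at most one, then by [22],
$$\mathbb P(F-\mathbb EF>s)\le\exp\Big(-\frac s2\log\Big(1+\frac{s}{\rho|Q_R|}\Big)\Big).\tag{2.6}$$

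### 2.3 Interpolation and Sampling at the Critical Density

We measure how closely a finite set $Y$ crowds a point $x$ by
$$W_s(x,Y)=\prod_{y\in Y\setminus\{x\}}\max\Big\{1,\frac{s}{|x-y|}\Big\}.$$
Below the critical density, this factor accounts for the cost of interpolation up to a subexponential loss.

**Theorem 1.** *Let $\rho<\rho_*$ and $\eta>0$. For large $R$, the following holds with probability at least $1-e^{-R}$. For every $Y'\subset\Pi\cap Q_R$ and $x\in Q_R\setminus Y'$, there is a real function $f$ with spectrum in the unit ball such that $f(x)=1$, $f|_{Y'}=0$, and*
$$|f(z)|\le e^{\eta R}\,W_1(x,Y')\max\{1,|z|_\infty/R\}^{\eta R}\qquad(z\in\mathbb R^d).$$

Above the critical density there is a counterpart for sampling.

**Theorem 2.** *Let $\rho>\rho_*$ and $\eta>0$. For large $R$, with probability at least $1-e^{-R}$, every $g\in PW_1$ satisfies*
$$\|g\|_\infty\le e^{\eta R}\Big(\max_{\Pi\cap Q_R}|g|+\|g\|_{L^2(Q_R^c)}\Big).$$

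The proofs are given in Appendices A and B.

## 3 Main Results

For a density level $q>0$, put
$$\Lambda(q)=t\,(nq/\rho_*)^{2/d}=4\pi^2t\,(nq/\omega_d)^{2/d}.$$
Thus $e^{-\Lambda(q)}$ is the heat multiplier at the frequency for which $nq$ is the critical density.

### 3.1 Smallest Eigenvalue

**Assumption 1.** The supremum of $p$ over its points of continuity equals $p_{\max}=\sup p$.

This holds for continuous densities and for the uniform density on a cube. It is needed only to bound the eigenvalue from above.

**Theorem 3.** *Suppose that Assumption 1 holds and $t=o(n^{-1/d})$. Then*
$$-\log\lambda_{\min}(K_t)=\Lambda(p_{\max})+\log_+(tn^{4/d})+o_P\big(\Lambda(p_{\max})+\log n\big).$$

For wider kernels, the density disappears from the leading term.

**Theorem 4.** *Suppose that $\mathcal M=\mathbb R^d$ and $tn^{1/d}\to\infty$. Then*
$$-\log\lambda_{\min}(K_t)=(1+o_P(1))\,(d!\,n)^{1/d}\log(tn^{1/d}).$$

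For example, take uniform data on the unit square. The leading term is $4\pi tn+\log n$ when $n^{-1}\le t\ll n^{-1/2}$, and $\sqrt{n/2}\,\log n$ when $t$ is fixed.

**Remark 1.** At the crossover $t\asymp n^{-1/d}$, monotonicity and Theorems 3 and 6 show that $-\log\lambda_{\min}(K_t)$ has order $n^{1/d}$ in probability. We do not determine the constant there. Nor do we determine the rate for wider kernels on curved manifolds.

### 3.2 Learning Curves and Designs

In this subsection we consider the range
$$n^{-2/d}\log n\ll t\ll n^{-1/d}.\tag{3.1}$$

**Theorem 5.** *Assume (3.1). If $p$ is continuous and positive at $x_0$, then*
$$-\log\sigma_X^2(x_0)=(1+o_P(1))\,\Lambda(p(x_0)).$$
*If $\mathcal M$ is compact and $p$ is continuous with minimum $p_{\min}>0$, then both $-\log\sup_{\mathcal M}\sigma_X^2$ and $-\log\int\sigma_X^2\,d\mu$ equal $(1+o_P(1))\Lambda(p_{\min})$.*

The integral is the mean squared error of noise-free Gaussian process regression. We next compare these rates with the eigenvalues $\theta_1\ge\theta_2\ge\cdots$ of the integral operator of $k_t$ on $L^2(\mu)$.

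**Corollary 1.** *Assume (3.1), with $\mathcal M$ compact and $p$ continuous and positive. Then, in probability,*
$$\frac{\log\lambda_{\min}(K_t)}{\log\theta_n}\to(p_{\max}\operatorname{vol}\mathcal M)^{2/d},\qquad\frac{\log\int\sigma_X^2\,d\mu}{\log\theta_n}\to(p_{\min}\operatorname{vol}\mathcal M)^{2/d}.$$

The independent-feature model predicts the limit one in both cases. That prediction is therefore correct exactly when $p$ is constant.

**Corollary 2.** *Assume (3.1), and consider designs in $[0,1]^d\subset\mathbb R^d$.*

1. *Every $n$-point design has $-\log\lambda_{\min}\ge(1-o(1))\Lambda(1)$. Independent uniform points attain this rate.*
2. *Let $\Gamma$ be a lattice of covolume one, and let $\Theta>1$ be the covering density of its dual. The design $n^{-1/d}\Gamma\cap[0,1]^d$ has $-\log\lambda_{\min}\ge(1-o(1))\,\Theta^{2/d}\Lambda(1)$.*

For the cubic grid, $\Theta^{2/d}=d\,\omega_d^{2/d}/4$. This equals $\pi/2$ in the plane and tends to $\pi e/2$ as $d\to\infty$.

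## 4 Eigenvalue Analysis

We obtain the lower bound from Theorem 1 and the upper bound from Theorem 2. For $a\in\mathcal M$, let $\pi_a(z)$ be the orthogonal projection of $z-a$ onto $T_a\mathcal M\cong\mathbb R^d$.

The following hold uniformly for $a$ in a compact set as $r\to0$. On $\mathcal M\cap B(a,r)$, the map $\pi_a$ has Jacobian $1+o(1)$ and shrinks distances by a factor of at most two. Its local inverse $\varphi_a$ extends holomorphically to a complex ball of fixed radius, and
$$|\operatorname{Im}\varphi_a(u+iv)|\le(1+Cr)|v|\qquad\text{for }|u+iv|\le r.\tag{4.1}$$
The last bound holds because $d\varphi_a(0)$ is an isometry.

### 4.1 Lower Bound Analysis

**Lemma 1.** *Let $n^{-2/d}\le s\le Cn^{-1/d}$, and fix $x_0$ and $\delta>0$. W.h.p., $W_s(x,X)\le sn^{2/d+\delta}$ for all $x\in X\cup\{x_0\}$.*

*Proof.* For $0<\gamma<d$, the bound on the measure of balls gives $\mathbb E\max\{1,s/|x-X_1|\}^\gamma\le1+C_\gamma s^d$. By independence, $\mathbb E[W_s(x,X)^\gamma-1]\le Cns^d$, both for fixed $x$ and for $x=X_i$. Put $T=sn^{2/d+\delta}\ge n^\delta$. By Markov's inequality and a union bound, the failure probability is at most $Cn^2s^dT^{-\gamma}=CT^{d-\gamma}n^{-d\delta}$. This tends to zero when $\gamma$ is close to $d$. ∎

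**Theorem 6.** *Let $B\subset\mathbb R^D$ be a Borel set of positive $\mu$-measure on which $p\le q$, and let $Z=X\cap B$. Fix $x_0\in\operatorname{supp}\mu$ and $\delta>0$. If $t\ge n^{-4/d}$, then w.h.p.*
$$\min\{\lambda_{\min}(K_t(Z)),\ \sigma_Z^2(x_0)\}\ge n^{-\delta}(tn^{4/d})^{-1}e^{-(1+\delta)\Lambda(q)}.$$

*Proof.* It suffices to take $\delta\le1/4$ and prove the bound with $C\delta$ in place of $\delta$. Set
$$\Omega=\max\{(1+\delta)(nq/\rho_*)^{1/d},\,t^{-1/2}\},\quad R=A\log n,\quad r=R/\Omega,\quad\ell=\Big\lfloor\frac{\delta R}{2eD}\Big\rfloor.$$
Then $cn^{1/d}\le\Omega\le n^{2/d}$. Choose $A\ge3$ so that $\ell\ge3\log n$. Then choose $\eta>0$ so that $e^{\eta R}\le n^{\delta/2}$ and $\eta R\le\ell/2$.

*Step 1: local interpolation.* Couple $X$ with a Poisson process of intensity $(1+\delta/2)n\mu$ that contains it w.h.p. Take an $r/2$-net of $\operatorname{supp}\mu$ with $O(r^{-d})=O(n^2)$ points.

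For a net point $a$, the map $\Omega\pi_a$ sends the Poisson points in $B\cap B(a,r)$ to a Poisson process in $Q_R$. Its intensity is at most
$$(1+\delta/2)(1+o(1))\,nq\,\Omega^{-d}\le\rho_*/(1+\delta).$$
Complete it to a process of constant intensity $\rho_*/(1+\delta)$. Since $n^2e^{-R}\to0$, w.h.p. Theorem 1 applies at all net points.

For $x\in Z\cup\{x_0\}$, choose a net point $a$ within $r/2$ of $x$. Theorem 1 gives a function $f_x$ that equals one at $\Omega\pi_a(x)$ and vanishes at the images of the other points of $Z\cap B(a,r)$. Its crowding factor is at most $W_{2/\Omega}(x,X)$. By Lemma 1, w.h.p.
$$e^{\eta R}W_{2/\Omega}(x,X)\le M_n:=2n^{2/d+\delta}/\Omega\le n.$$

*Step 2: localization.* Put $b=R/(2e\sqrt D)$ and define, on $\mathbb R^D$,
$$w(u)=\prod_{i=1}^D\Big(\frac{\sin(u_i/b)}{u_i/b}\Big)^\ell,\qquad F_x(z)=f_x(\Omega\pi_a(z))\,w(\Omega(z-x)).$$
The spectrum of $w$ lies in the ball of radius $\sqrt D\,\ell/b\le\delta$. Hence that of $F_x$ lies in the ball of radius $(1+\delta)\Omega$. Since $|w(u)|\le\min\{1,(R/(2e|u|))^\ell\}$,
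$$|F_x(z)|\le\begin{cases}M_n,&|z-x|\le r/2,\\ M_nn^{-3}(2|z-x|/r)^{-\ell/2},&|z-x|\ge r/2.\end{cases}\tag{4.2}$$
Thus $F_x(x)=1$ and $|F_x(z)|\le n^{-2}$ for $z\in Z\setminus\{x\}$. The matrix $E=(F_x(z))_{x,z\in Z}$ therefore satisfies $\|E-I\|\le1/n$.

*Step 3: norms.* By Chernoff's bound, w.h.p. every ball of radius $r$ centered at a sample point contains at most $CR^d$ sample points. Then (4.2) gives
$$\sup_z\sum_x|F_x(z)|\le CM_nR^d,\qquad\|F_x\|_{L^1}\le CM_nr^D.\tag{4.3}$$
Integrate the inequality $|\sum c_xF_x|^2\le(\sum|F_x|)(\sum c_x^2|F_x|)$ and apply (2.2). Using $\Omega^{-2}\le t$ and $t\Omega^2\le(1+\delta)^2\Lambda(q)+1$, we obtain
$$\Big\|\sum_xc_xF_x\Big\|_{\mathcal H_t}^2\le N_n|c|^2,\qquad N_n=n^{3\delta}\,tn^{4/d}\,e^{(1+\delta)^4\Lambda(q)}.$$
For $c\in\mathbb R^Z$, the reproducing property gives
$$\tfrac12|c|^2\le c^\top Ec=\Big\langle\sum_xc_xF_x,\sum_zc_zk_t(\cdot,z)\Big\rangle\le N_n^{1/2}|c|\,\big(c^\top K_t(Z)c\big)^{1/2}.$$
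Hence $\lambda_{\min}(K_t(Z))\ge1/(4N_n)$.

Finally, solve $E^\top c=(F_{x_0}(z))_{z\in Z}$, so that $|c|\le2n^{-3/2}$. The function $F_{x_0}-\sum_{x\in Z}c_xF_x$ vanishes on $Z$ and has squared norm at most $2N_n$. By (4.3), its value at $x_0$ is $1+o(1)$. Thus $\sigma_Z^2(x_0)\ge1/(4N_n)$. ∎

### 4.2 Upper Bound Analysis

**Theorem 7.** *Let $B\subset\mathcal M$ be compact, with $p\ge q>0$ on a neighborhood of $B$ in $\mathcal M$. Let $cn^{-2/d}\le t=o(n^{-1/d})$ and $\delta>0$. W.h.p., every $f$ with $\|f\|_{\mathcal H_t}\le1$ and $f|_X=0$ satisfies*
$$\sup_B\big(|f|^2+n^{-2/d}|\nabla_{\mathcal M}f|^2\big)\le n^\delta e^{-(1-\delta)\Lambda(q)}.$$

*Proof.* Take $\delta\le1/8$. Again we may lose a constant factor in $\delta$. Set
$$\Omega=(1-\delta)(nq/\rho_*)^{1/d},\quad L=t\Omega^2,\quad A=\sqrt{8/\delta},\quad R=A(L+\log n),\quad\eta=\frac{\delta}{4A}.$$
Then $L\ge c$ and $R/\Omega\to0$.

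*Step 1: local sampling.* Couple $X$ with a Poisson process of intensity $(1-\delta/2)n\mu$ that it contains w.h.p. Take a $1/\Omega$-net of $B$ with $O(n)$ points. In the coordinates $u\mapsto\varphi_a(u/\Omega)$ at a net point $a$, the process has intensity at least $\rho_*/(1-\delta)$ on $Q_R$. Thin it to this constant intensity and call the result $Y$. Since $ne^{-R}\to0$, w.h.p. Theorem 2 holds for $Y$ at every net point.

*Step 2: frequency truncation.* Fix a smooth cutoff $\chi$ supported in the unit ball and equal to one on the ball of radius $1/2$. Define
$$h(\zeta)=e^{-\delta\,\zeta\cdot\zeta/(2L)}f(\varphi_a(\zeta/\Omega)),\qquad G(u)=\chi(u/R)h(u).$$
By (2.3) and (4.1), $h$ is holomorphic for $|\zeta|\le3R$, and there
$$|h(u+iv)|\le\exp\Big(\frac{(1+2\delta)|v|^2-\delta|u|^2}{2L}\Big).\tag{4.4}$$
For $|\xi|\ge1$, put $v=-L\xi/|\xi|$ and
$$I(s)=\int\chi(u/R)\,H(u+isv)\,du,\qquad H(\zeta)=h(\zeta)e^{-i\xi\cdot\zeta},\qquad0\le s\le1.$$
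Then $I(0)=\hat G(\xi)$. By (4.4),
$$|H(u+isv)|\le e^{-(1-2\delta)sL/2-\delta|u|^2/(2L)},$$
so $|I(1)|\le CR^de^{-(1-2\delta)L/2}$. Holomorphy and integration by parts give
$$I'(s)=-\frac iR\int(v\cdot\nabla\chi)(u/R)\,H(u+isv)\,du.$$
This integrand is supported where $|u|\ge R/2$, so $|I'(s)|\le CR^de^{-\delta R^2/(8L)}\le CR^de^{-L}$. Therefore
$$|\hat G(\xi)|\le CR^de^{-(1-2\delta)L/2}\qquad(|\xi|\ge1).$$

Cauchy's estimates and (4.4) bound the derivatives of $G$ of each fixed order by a constant. Hence also $|\hat G(\xi)|\le C_jR^d|\xi|^{-j}$ for every $j$. Take the geometric mean of the two bounds with weights $1-\delta$ and $\delta$, choosing $j\delta>d+1$. The orthogonal projection $g$ of $G$ onto $PW_1$ then satisfies
$$\|G-g\|_{C^1}+\|G-g\|_{L^2}\le CR^de^{-(1-3\delta)L/2}.\tag{4.5}$$

*Step 3: conclusion.* The function $G$ vanishes on $Y$ and outside $Q_R$. Theorem 2, Bernstein's inequality and (4.5) give
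$$\|G\|_{C^1}\le CR^de^{\eta R}e^{-(1-3\delta)L/2}\le n^{\delta/2}e^{-(1-4\delta)L/2}.$$
For $|u|\le1$ we have $f(\varphi_a(u/\Omega))=e^{\delta|u|^2/(2L)}G(u)$, and the exponential factor is bounded in $C^1$. These patches cover $B$, and $L=(1-\delta)^2\Lambda(q)$. The claim follows. ∎

### 4.3 Proof of Theorem 3

For $t\ge n^{-4/d}$, Theorem 6 with $B=\mathbb R^D$ gives the required lower bound on $\lambda_{\min}(K_t)$. Monotonicity extends it to smaller $t$.

For the upper bound, fix a small $\delta>0$. By Assumption 1, there is a closed coordinate cube $B$ with $p\ge(1-\delta)p_{\max}$ near $B$. Let $X'$ consist of the first $n-\lceil\delta n\rceil$ sample points. W.h.p. at least $cn$ of the remaining points lie in $B$.

Partition $B$ into $O(n^{2-d\delta})$ coordinate cubes of diameter at most $n^{-2/d+\delta}$. By the birthday bound, the probability that those points occupy distinct cells is at most $\exp(-cn^{d\delta})$. So w.h.p. two of them, $x$ and $x'$, share a cell.

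If $t<n^{-2/d}$, then $\Lambda(p_{\max})=O(1)$, and it suffices to note that
$$\lambda_{\min}(K_t)\le1-k_t(x,x')\le\min\{1,n^{-4/d+2\delta}/t\}.$$

If $t\ge n^{-2/d}$, apply Theorem 7 to $X'$. Every $f$ in the unit ball of $\mathcal H_t$ that vanishes on $X'$ satisfies
$$|f(x)-f(x')|^2\le Cn^{-2/d+3\delta}e^{-(1-C\delta)\Lambda(p_{\max})}.$$
By duality, the right side bounds the squared distance from $k_t(\cdot,x)-k_t(\cdot,x')$ to the span of the kernel functions at $X'$. The corresponding coefficient vector has norm at least one, so the same quantity bounds $\lambda_{\min}(K_t)$. The constant multiplying $\delta$ in the exponent is absolute. Since
$$\log(tn^{4/d})=\tfrac2d\log n+O\big(\log(2+\Lambda(p_{\max}))\big),$$
letting $\delta\to0$ completes the proof. ∎

### 4.4 Proof of Theorem 5

The upper bounds on $\sigma_X^2$ follow from Theorem 7, with $B=\{x_0\}$ or $B=\mathcal M$.

For the lower bound, fix a small $\delta>0$ and a ball $B$ centered at $x_0$ on which $p\le(1+\delta)p(x_0)$. Put $t'=(1+\delta)t$ and $t''=t'/\delta$. By Theorem 6, w.h.p. there is an $f$ that vanishes on $X\cap B$ and satisfies
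$$f(x_0)=1,\qquad\|f\|_{\mathcal H_{t'}}^2\le N:=n^Ce^{(1+\delta)^3\Lambda(p(x_0))}.$$
Let $g=f\,k_{t''}(\cdot,x_0)$. By (2.4), $\|g\|_{\mathcal H_t}^2\le N$. Moreover $g(x_0)=1$, and $g(X_i)^2\le Ne^{-c/t}$ for all $i$.

The minimum-norm interpolant $g_1$ of $g|_X$ satisfies
$$\|g_1\|^2_{\mathcal H_t}\le nNe^{-c/t}/\lambda_{\min}(K_t).$$
This tends to zero by Theorem 6, because $\Lambda(p_{\max})+\log n=o(1/t)$. Testing with $g-g_1$ gives $\sigma_X^2(x_0)\ge c/N$. This proves the pointwise statement, and hence the statement about the supremum.

By Fubini's theorem and Markov's inequality, w.h.p. the pointwise lower bound holds on half the $\mu$-measure of $\{p<p_{\min}+\delta\}$. This proves the statement about the integral. ∎

## Appendix A: Proof of Theorem 1

We first interpolate all but a small fraction of the points by band-limited functions. We then handle the rest by polynomial factors, which do not enlarge the spectrum.

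**Lemma 2.** *Let $\rho<\rho_*\Omega^d$, $\varepsilon>0$ and $Y=\Pi\cap Q_R$. There is $\tau>0$ such that, for large $R$, the following hold with probability at least $1-e^{-2R}$. The cardinality $|Y|$ is within $\varepsilon R^d$ of $\rho|Q_R|$, and the Gram matrix $G$ of $(\kappa_y)_{y\in Y}$ in $PW_\Omega$ has at most $\varepsilon R^d$ eigenvalues below $\tau$.*

*Proof.* For a set $S$, let $P_S$ project onto the closed span of $(\kappa_y)_{y\in S}$, and put $s_S(x)=\|(I-P_S)\kappa_x\|^2$. If $S$ is finite and $(e_j)$ is an orthonormal basis of this span, then
$$\int\|P_S\kappa_x\|^2dx=\sum_j\int|e_j|^2\le|S|.$$
By stationarity and monotonicity of the projections,
$$|Q_L|\,\mathbb E\|P_{\Pi\cap Q_r}\kappa_0\|^2=\mathbb E\int_{Q_L}\|P_{\Pi\cap(x+Q_r)}\kappa_x\|^2dx\le\mathbb E\int\|P_{\Pi\cap Q_{L+r}}\kappa_x\|^2dx\le\rho|Q_{L+r}|.$$
Let $L\to\infty$ and then $r\to\infty$. This gives $\mathbb Es_\Pi(0)\ge\rho_*\Omega^d-\rho>0$.

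The event that the continuous function $s_\Pi$ is not identically zero is translation invariant. By ergodicity it has probability one. On this event some nonzero $f\in PW_\Omega$ vanishes on $\Pi$, and $s_\Pi(x)\ge|f(x)|^2/\|f\|^2$. Since $f$ is analytic, $s_\Pi>0$ almost everywhere. Fubini's theorem and stationarity now give $s_\Pi(0)>0$ almost surely.

Let $N_\tau$ count the eigenvalues of $G$ below $\tau$. Then $N_\tau\le2\tau\operatorname{tr}(G+\tau I)^{-1}$, and
$$\frac1{[(G+\tau I)^{-1}]_{yy}}=\min_{c:\,c_y=1}c^\top(G+\tau I)c\ge\tau+s_{\Pi\setminus\{y\}}(y).$$
By the Mecke formula and dominated convergence,
$$\mathbb EN_\tau\le2\rho|Q_R|\,\mathbb E\frac{\tau}{\tau+s_\Pi(0)}\le\tfrac12\varepsilon R^d$$
for a small $\tau$ independent of $R$. By interlacing, adding a point changes $N_\tau$ by at most one. Apply (2.6) to $N_\tau$ and to $\pm|Y|$. The failure probability is at most $3e^{-cR^d}\le e^{-2R}$. ∎

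The next lemma is the standard maximal-volume selection; see [11].

**Lemma 3.** *If a positive semidefinite $b\times b$ matrix $G$ has $j$ eigenvalues at least $\tau$, then some $j\times j$ principal submatrix has smallest eigenvalue at least $\tau/b^2$.*

*Proof.* We have $G\succeq\tau UU^\top$, where $U$ has $j$ orthonormal columns. Choose a set $F$ of $j$ rows maximizing $|\det U_F|$. By Cramer's rule, the entries of $UU_F^{-1}$ have modulus at most one. Hence $\|U_F^{-1}\|=\|UU_F^{-1}\|\le b$. ∎

For $x\notin F$, suppose that functions $h_1,\dots,h_d$ satisfy $h_i(y)=(y_i-x_i)/|y-x|^2$ on $F$. These values are bounded by $1/\operatorname{dist}(x,F)$. The function
$$z\mapsto1-\sum_{i=1}^d(z_i-x_i)h_i(z)\tag{A.1}$$
then equals one at $x$ and vanishes on $F$.

Write $\|P\|_1$ for the sum of the absolute values of the coefficients of a polynomial. This norm is submultiplicative, and $|P(z)|\le\|P\|_1\max\{1,|z|_\infty\}^{\deg P}$.

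**Lemma 4.** *Given $A\ge1$ and $\eta>0$, there is $\varepsilon>0$ such that the following holds for large $R$. Let $Y$ consist of at most $AR^d$ independent points in $[-1,1]^d$ with density at most $A$. With probability at least $1-e^{-2R}$, for every $S\subset Y$ with $|S|\le\varepsilon R^d$ and every $x\in[-1,1]^d\setminus S$, there is a polynomial $P$ with*
$$P(x)=1,\quad P|_S=0,\quad\deg P\le\eta R,\quad\|P\|_1\le e^{\eta R}W_{1/R}(x,S).$$

*Proof.* *Step 1: determinants.* Let $\Delta$ be a nonzero integer polynomial in $j$ variables, of degree at most $m\ge1$ in each. We claim that
$$\int_{[-1,1]^j}|\Delta|^{-1/(2m)}\le4^j.\tag{A.2}$$
Factor $\Delta$ in its first variable. Since $\int_{-1}^1|z-\alpha|^{-1/2}dz\le4$ for all $\alpha\in\mathbb C$, Hölder's inequality bounds the integral over that variable by $4|a|^{-1/(2m)}$. Here $a$ is the leading coefficient, which is a nonzero integer polynomial in the other variables. Induction proves (A.2).

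For each $b\le|Y|$, fix $b$ distinct monomials of degree at most $m_b=\lfloor b^{1/d}\rfloor$ in each variable. For $|S|=b$, let $V_S$ be their evaluation matrix, with rows indexed by $S$. Its determinant is a nonzero integer polynomial in the $bd$ coordinates. By (A.2), $\mathbb E|\det V_S|^{-1/(2m_b)}\le(4^dA)^b$.

There are at most $(eAR^d/b)^b$ subsets of size $b$. By Markov's inequality and a union bound, with probability at least $1-e^{-2R}$ all subsets satisfy
$$|\det V_S|\ge e^{-2m_bu_b},\qquad u_b=b\log(e4^dA^2R^d/b)+3R,\qquad b=|S|.$$

*Step 2: interpolation on half of a subset.* All singular values of $V_S$ are at most $b$. Hence the $\lceil b/2\rceil$-th largest is at least $b^{-1}e^{-4m_bu_b/b}$. Lemma 3, applied to $V_SV_S^\top$, gives $F\subset S$ of size $\lceil b/2\rceil$ with the following property. Any data $v$ on $F$ are interpolated by a polynomial $h$ with
$$\deg h\le dm_b,\qquad\|h\|_1\le T_b\|v\|_\infty,\qquad T_b=b^3e^{4m_bu_b/b}.$$
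The factor (A.1) for $F$ then has degree at most $dm_b+1$ and norm at most $3dR\,T_bW_{1/R}(x,F)$.

*Step 3: iteration.* Remove $F$ from $S$ and repeat until at most $\sqrt R$ points remain. Treat each remaining point by (A.1) with constant $h_i$. Let $P$ be the product of these $O(\sqrt R)$ factors.

The successive sizes $b_j$ at least halve at each step and satisfy $\sqrt R<b_j\le2^{-j}\varepsilon R^d$. Thus $\deg P\le C\varepsilon^{1/d}R+O(\sqrt R)$, and
$$\sum_j\log T_{b_j}\le C\sum_jb_j^{1/d}\log\frac{CR^d}{b_j}+12R\sum_jb_j^{1/d-1}+C\log^2R\le C\varepsilon^{1/(2d)}R+CR^{3/4}.$$
The last step uses $d\ge2$, and $C$ is independent of $\varepsilon$. The factors $3dR$ contribute $e^{o(R)}$, and the crowding factors multiply to $W_{1/R}(x,S)$. A small $\varepsilon$ gives the claim. ∎

*Proof of Theorem 1.* Let $Y=\Pi\cap Q_R$. Take $\varepsilon\le1$ from Lemma 4, with $\eta/2$ in place of $\eta$ and $A=2^d\rho+1$. Apply Lemma 2 with $\Omega=1$, and apply Lemma 4 to $Y/R$ conditionally on $|Y|$. Both conclusions hold with probability at least $1-e^{-R}$.

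By Lemma 3, there is $F\subset Y$ with $|Y\setminus F|\le\varepsilon R^d$ whose Gram matrix has smallest eigenvalue at least $\tau/|Y|^2$. Any data $v$ on $F$ therefore have an interpolant $h\in PW_1$ with $\|h\|_\infty\le R^C\|v\|_\infty$. The factor (A.1) for $F\cap Y'$ has spectrum in the unit ball and is bounded by
$$R^CW_1(x,F\cap Y')\max\{1,|z|_\infty/R\}.$$
Multiply it by $P(z/R)$, where $P$ is given by Lemma 4 for the set $(Y'\setminus F)/R$ and the point $x/R$. The product has all the required properties. ∎

## Appendix B: Proof of Theorem 2

One function violating the inequality generates a large space of functions that are small on $Y=\Pi\cap Q_R$. We show that Lemma 2 leaves no room for such a space. Define $\beta>0$ by $\rho_*(1+\beta)^d=\rho$.

*Step 1: a large space of small functions.* Suppose that $g\in PW_1$ satisfies
$$\|g\|_\infty=1,\qquad\max_Y|g|+\|g\|_{L^2(Q_R^c)}<e^{-\eta R}.$$
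Since $g$ vanishes at infinity, there is $x_0$ with $|g(x_0)|=1$. Put
$$E=\{|g|\ge e^{-\eta R/2}\},\qquad m=\Big\lfloor\frac{\eta R}{4\log(8d)}\Big\rfloor,\qquad r=\frac m{16ed}.$$
By Bernstein's inequality, the Taylor polynomial of degree $m$ at $x_0$ approximates $g$ on $B(x_0,r)$ within $r^{m+1}/(m+1)!\le(16d)^{-m}$. If $E$ occupied at most half of this ball, the Remez inequality would give
$$1\le(8d)^m\big(e^{-\eta R/2}+(16d)^{-m}\big)\le e^{-\eta R/4}+2^{-m},$$
which is false for large $R$. Also $|E\setminus Q_R|\le e^{-\eta R}$. Hence $|E\cap Q_R|\ge2a|Q_R|$ for some $a=a(d,\eta)>0$.

Let $\mathcal T\subset L^2(Q_R)$ be the span of the functions $e^{i\pi j\cdot z/R}$ with $j\in\mathbb Z^d$ and $\pi|j|/R\le\beta$. Then $\dim\mathcal T\asymp R^d$, and $\|\psi\|_\infty\le C\|\psi\|_{L^2(Q_R)}$ on $\mathcal T$. The form $\int_{E\cap Q_R}|\psi|^2$ has eigenvalues in $[0,1]$ and trace at least $2a\dim\mathcal T$. So at least $a\dim\mathcal T$ of its eigenvalues are at least $a$.

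On the span of the corresponding eigenvectors, $\|g\psi\|_{L^2}^2\ge ae^{-\eta R}\|\psi\|_{L^2(Q_R)}^2$. Multiplying this span by $g$ gives a space $V\subset PW_{1+\beta}$ with $\dim V\ge c_0R^d$, where $c_0=c_0(d,\rho,\eta)$. Every unit vector $v\in V$ satisfies
$$\sum_{y\in Y}|v(y)|^2+\int_{Q_R^c}|v|^2\le C(|Y|+1)e^{-\eta R}.\tag{B.1}$$

*Step 2: counting dimensions.* Choose $\varepsilon$ with $2(2^d+3)\varepsilon<c_0$, and define $\Omega>1+\beta$ by $\rho_*\Omega^d=\rho+\varepsilon$. Work in $PW_\Omega$, with $\tau$ from Lemma 2.

The sum $J=\sum_{y\in Y}\int_{Q_R^c}|\kappa_y|^2$ has bounded terms, and $\mathbb EJ=o(R^d)$ because $\kappa_0\in L^2$. By (2.6), with probability at least $1-e^{-R}$, we have both $J\le\tau\varepsilon R^d$ and the conclusion of Lemma 2. This event does not depend on $g$, and we assume that it holds.

The operator $S=\sum_{y\in Y}\kappa_y\otimes\kappa_y$ has the same nonzero eigenvalues as the Gram matrix. Its spectral projection $P$ for $[\tau,\infty)$ therefore satisfies
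$$P\preceq S/\tau,\qquad\operatorname{tr}P\ge\rho|Q_R|-2\varepsilon R^d.$$
Define $T$ on $PW_\Omega$ by $\langle Tv,v\rangle=\int_{Q_R}|v|^2$. Then $0\preceq T\preceq I$ and $\operatorname{tr}T=(\rho+\varepsilon)|Q_R|$. Moreover $\operatorname{tr}((I-T)P)\le J/\tau\le\varepsilon R^d$. It follows that
$$\operatorname{tr}\big((I-P)T(I-P)\big)=\operatorname{tr}T-\operatorname{tr}P+\operatorname{tr}((I-T)P)\le(2^d+3)\varepsilon R^d.$$

For unit $v\in V$, (B.1) gives $\|Pv\|^2\le\langle Sv,v\rangle/\tau=o(1)$ and $\langle Tv,v\rangle=1-o(1)$. Hence the quadratic form of the positive operator $(I-P)T(I-P)$ is at least $1/2$ on the unit sphere of $V$. This forces $\dim V\le2(2^d+3)\varepsilon R^d<c_0R^d$, a contradiction. ∎

## Appendix C: Proof of Theorem 4

Rescaling changes $t$ by a constant factor, so we may assume $\operatorname{supp}\mu\subset[-1,1]^d$. Put $R=n^{1/d}$, and let $m$ be minimal with $\binom{m+d}d\ge n$. Then $m\sim(d!\,n)^{1/d}$.

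The matrix $K_t$ is congruent to $\widetilde K=(e^{X_i\cdot X_j/(2t)})$ through a diagonal matrix with entries in $[e^{-d/(4t)},1]$. Since $1/t=o(R)$, it suffices to treat $\widetilde K$.

*Upper bound.* Polynomials of degree less than $m$ form a space of dimension less than $n$, so some unit vector $c$ annihilates their values on $X$. Expanding the exponential gives
$$c^\top\widetilde Kc\le n\sum_{j\ge m}\frac{(d/(2t))^j}{j!}\le2n\Big(\frac{ed}{2tm}\Big)^m.$$
Thus $-\log\lambda_{\min}(\widetilde K)\ge m\log(tR)-O(R)$.

*Lower bound.* Fix $\eta>0$ and take $\varepsilon$ from Lemma 4. Let $V$ be the evaluation matrix on $X$ of $n$ distinct monomials of total degree at most $m$. By (A.2) and Markov's inequality, w.h.p. $|\det V|\ge e^{-Cmn}$. All singular values of $V$ are at most $n$, so at most $\varepsilon n$ of them are below $e^{-CR/\varepsilon}$.

Lemma 3 gives $F\subset X$ with $|X\setminus F|\le\varepsilon n$, on which any data $v$ have an interpolant $h$ with $\deg h\le m$ and $\|h\|_1\le e^{C_\eta R}\|v\|_\infty$. For each $i$, multiply the factor (A.1) for $F\setminus\{X_i\}$ by the polynomial of Lemma 4 for $X\setminus(F\cup\{X_i\})$. By Lemma 1, w.h.p. the resulting polynomials satisfy
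$$P_i(X_j)=\delta_{ij},\qquad\deg P_i\le m':=m+1+\eta R,\qquad\|P_i\|_1\le e^{C_\eta R}.$$

In the reproducing kernel Hilbert space of $e^{x\cdot y/(2t)}$, the monomial $x^\alpha$ has squared norm $(2t)^{|\alpha|}\alpha!$. For $|\alpha|\le m'$ this is at most $(2tm')^{m'}$, because $2tm'\ge1$. The reproducing property gives $c_i^2\le\|P_i\|^2\,c^\top\widetilde Kc$ for all $c\in\mathbb R^n$. Summing over $i$ yields
$$-\log\lambda_{\min}(\widetilde K)\le m'\log(tR)+O_\eta(R).$$
Since $\log(tR)\to\infty$ and $\eta$ is arbitrary, the theorem follows. ∎

## Appendix D: Proofs of the Corollaries

*Proof of Corollary 1.* Put $\bar\Lambda=\Lambda(1/\operatorname{vol}\mathcal M)$. By Theorems 3 and 5, it suffices to show that $-\log\theta_n\sim\bar\Lambda$. The $\theta_j$ are the eigenvalues of the form $\int f^2d\mu$ on $\mathcal H_t$. By the min–max principle, replacing $\mu$ with the uniform measure changes them by bounded factors. So assume that $\mu$ is uniform.

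We use the principal component identity
$$\sum_{j>N}\theta_j=\min_{\dim V\le N}\int\operatorname{dist}(k_t(\cdot,x),V)^2d\mu(x).$$
Theorem 5, applied with $n-1$ and $2n$ points, gives
$$\theta_n\le e^{-(1-o(1))\bar\Lambda},\qquad\sum_{j>2n}\theta_j\le e^{-(2^{2/d}-o(1))\bar\Lambda}.$$
Theorem 3 and (2.5), with the optimal subspace of dimension $n-1$, give
$$e^{-(1+o(1))\bar\Lambda}\le\mathbb E\lambda_{\min}(K_t)\le n(n+1)\theta_n+n\sum_{j>2n}\theta_j.$$
The last term is negligible, and $\log n=o(\bar\Lambda)$. ∎

*Proof of Corollary 2.* Apply Theorem 7 to $n-1$ uniform points in $[-\delta,1+\delta]^d$, with $B=[0,1]^d$. It yields a subspace of dimension less than $n$ within squared distance $e^{-(1-C\delta)\Lambda(1)}$ of every $k_t(\cdot,x)$ with $x\in B$. Now (2.5) proves the bound for all designs, and Theorem 3 shows that uniform points attain it.

For the lattice, let $b_1,\dots,b_d$ be a basis of $\Gamma$. Let $r$ be the covering radius of $2\pi\Gamma^*$, and let $\xi_0$ be a point at distance $r$ from $2\pi\Gamma^*$. Then $\Theta=\rho_*r^d$, and $\Theta>1$ because balls do not tile $\mathbb R^d$ for $d\ge2$.

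Put $h=n^{-1/d}$. The design contains a translate of $\{h\sum_ij_ib_i:0\le j_i\le\ell\}$ with $\ell\asymp n^{1/d}$. On these points use the coefficients
$$c_j=e^{-i\xi_0\cdot\sum_ij_ib_i}\prod_{i=1}^d2^{-\ell}\binom\ell{j_i}.$$
Their moduli sum to one, so their squared Euclidean norm is at least $1/(2n)$. The modulus of their exponential sum at frequency $\xi$ is
$$\prod_{i=1}^d\big|\cos\big((h\xi-\xi_0)\cdot b_i/2\big)\big|^\ell\le1.$$
If $|h\xi|\le(1-\delta)r$, then $h\xi-\xi_0$ is at distance at least $\delta r$ from $2\pi\Gamma^*$, and the product is at most $e^{-c_\delta\ell}$. By (2.1) and a Gaussian tail bound,
$$\lambda_{\min}\le C_\delta n\Big(e^{-2c_\delta\ell}+e^{-(1-\delta)^3tr^2n^{2/d}}\Big).$$
Finally, $tr^2n^{2/d}=\Theta^{2/d}\Lambda(1)$, and (3.1) gives $\log n\ll\Lambda(1)\ll\ell$. Letting $\delta\to0$ completes the proof. ∎
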